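# Perishable Inventory with Censored Demand: How Much Do Shelf Life and Lead Time Slow Down Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online control of a perishable inventory with unknown demand distribution. Orders arrive after a lead time $L$, units expire after $S$ periods, unmet demand is lost, and only sales are observed. The closest earlier regret bound assumes $L=0$ and compares with the best base-stock policy, which is not optimal. We give an algorithm whose regret over $T$ periods against the optimal policy is of order $\sqrt T+L$, up to logarithmic factors and a polynomial in the cost ratios. The bound does not depend on $S$. It requires only a bound on the mean demand, and it allows fixed ordering costs and any mixture of oldest-first and freshest-first customers. We also prove a lower bound that matches it within logarithmic factors for every $S$ and $L$.

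## 1 Introduction

Food, blood and many medicines must be ordered in advance and thrown away when they grow old. A seller who does not know the demand faces two further obstacles. An empty shelf hides how much more could have been sold, and an order placed to find out arrives only after a delay. We ask how much the shelf life and the lead time add to the cost of learning.

Even when the demand distribution is known, the optimal policy depends on the amount of stock of each age (Nahmias, 1975; Fries, 1975). With a lead time it also depends on every outstanding order. Zhang et al. (2018) obtained $\sqrt T$ regret for this problem with zero lead time and oldest-first customers. Their benchmark is the best *base-stock* policy, which refills the total stock to a fixed level and can lose a constant per period against the optimum. We know of no $\sqrt T$ bound against the optimal policy for a finite shelf life $S\ge2$, even when $L=0$.

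We show that the minimax regret against the optimal policy is $\sqrt T+L$ within logarithmic factors. The table compares this with the closest results.

| Model | Benchmark | Regret (within log factors) |
|---|---|---|
| Perishable, oldest first, $L=0$ (Zhang et al., 2018) | best base-stock policy | $\sqrt T$ |
| Durable (Agrawal and Jia, 2022) | best base-stock policy | $(L+1)\sqrt T$ plus a depletion time |
| Durable (Chen et al., 2024) | best constant order | $\sqrt T+L$, instance-dependent constant |
| Any shelf life, mixed customers, fixed costs (Theorem 4.6) | **optimal policy** | $\sqrt T+L$ |

The difficulty is that the value function is neither convex nor Lipschitz with a constant independent of $L$. For example, take $S=2$, oldest-first customers, unit demand, and $L$ outstanding unit orders. A fresh surplus $i\le1$ is carried for $L$ periods, while anything above $1$ expires. The surplus therefore costs about $L\min\{i,1\}$.

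We replace both properties by a counting argument. A small surplus is expensive only if it lasts long. While it lasts, either the stock is high, which gives informative observations, or a single large demand would clear it.

**Related work.** Regret under censored demand was studied without lead times by Huh and Rusmevichientong (2009) and Besbes and Muharremoglu (2013), and with fixed costs by Yuan et al. (2021). For durable goods with lead times, Huh et al. (2009), Zhang et al. (2020), Agrawal and Jia (2022) and Lyu et al. (2024) compete with base-stock or capped base-stock policies. The bound of Chen et al. (2024) extends to the optimal policy when $L$ exceeds an instance-dependent multiple of $\log T$. Zhang et al. (2025) treat general parametric policy classes, with bounds that grow with their dimension and bias span. Han et al. (2026) learn inventory policies from censored data by biased sample-average approximation, and Qin et al. (2026) study offline sample complexity.

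Our proof uses three known techniques. The variance analysis is in the style of Lattimore and Hutter (2012) and Azar et al. (2017). Bounds on optimal orders in terms of stockout probabilities go back to Morton (1969). To handle stale data we use a counting step from Esposito et al. (2023): once the received observations outnumber the outstanding ones, delay changes a count by a factor of at most two.

**Paper structure.** Section 2 defines the model and Section 3 the algorithm. Section 4 states the upper bound and the lemmas behind it. Section 5 gives the lower bounds, and Section 6 lists what remains open. Deferred proofs are in the appendices.

## 2 Problem definition

The learner knows the horizon $T\ge2$, the lead time $L\ge0$, the shelf life $S\ge1$, a number $\omega\in[0,1]$, and the costs below. The shelf starts empty. Period $t$ has three steps.

1. A delivery $q_t\ge0$ arrives and has age $1$. It was chosen at the start of period $t-L$, and $q_t=0$ for $t\le L$. The total stock is now $y_t$.
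2. A demand $D_t\ge0$ is drawn independently from an unknown distribution $F^\star$. The part $\omega D_t$ is served freshest first and the rest oldest first. The learner sees only the sales $\min\{y_t,D_t\}$. We call $D_t\ge y_t$ a *stockout*.
3. The unsold stock of age $S$, denoted $o_t$, is discarded. The rest ages by one. No other disposal is allowed.

If $C_i$ is the stock of age at most $i$, so that $C_S=y_t$, then step 2 replaces $C_i$ by
$$C_i'=\min\{(C_i-\omega D_t)^+,\ (C_S-D_t)^+\}. \tag{1}$$
In particular, the sales determine the remaining stock. Taking $S>T$ gives durable goods.

The cost of period $t$ is $f(q_t)+h(y_t-D_t)^++\theta o_t+p(D_t-y_t)^+$, where $h>0$ and $p,\theta\ge0$. The ordering cost $f$ is nondecreasing and left-continuous, with $f(0)=0$. This covers linear, fixed and per-truck charges. As in Agrawal and Jia (2022), we subtract the policy-independent term $pD_t$ and work with
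$$c_t=f(q_t)+h(y_t-D_t)^++\theta o_t-p\min\{y_t,D_t\}.$$

We assume a known bound on the mean demand and at most linear growth of $f$. Units can then be chosen so that
$$\mathbb E D_t\le1,\qquad h+p+\theta\le1,\qquad f(q)\le1+q .$$
This gives $|c_t|\le1+2y_t$ and $c_t\ge hy_t-D_t$.

The regret is
$$R_T=\mathbb E\sum_{t=1}^Tc_t-\mathrm{OPT},$$
where $\mathrm{OPT}$ is the least expected cost among all policies that know $F^\star$ and see past demands. We identify a distribution with its distribution function. The letter $C$ without a subscript denotes absolute constants.

## 3 Algorithm

The algorithm works in episodes of about $\sqrt T$ periods. In each episode it follows the optimal policy for an optimistic demand distribution. Between episodes it lets the shelf run empty. These gaps are scheduled in advance, so their length does not depend on $L$. The parameters are
$$k=\lceil1/h\rceil,\qquad \ell=\lceil20\ln T\rceil,\qquad m=\lceil\sqrt T\rceil,$$
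$$\beta=\frac1{16k^2},\qquad r=2^{11}k^6\ell^2,\qquad n_0=L+10^4k^2\ell^3m .$$

If $8r>\sqrt T$ or $n_0>T$, the algorithm orders nothing. Its regret is then at most $T$, which is within the bound of Theorem 4.6. For the upper bound we therefore assume
$$8r\le\sqrt T,\qquad n_0\le T. \tag{2}$$

**The planning problem.** Fix a distribution $G$ with finite mean and a horizon $j$. Start with an empty shelf, and let $q_t$ depend on $D_1,\dots,D_{t-L-1}$. The first $L+1$ deliveries are thus freely chosen constants. Let $J_G(j)\le0$ be the least expected cost, with $J_G(0)=0$.

For horizon $m$, the state $s_t$ lists the stock of each age after delivery $t$, together with the committed deliveries $q_{t+1},\dots,q_{t+L}$. Deliveries after the horizon are zero. Let $V_t(s)$ be the optimal cost of periods $t,\dots,m$ from state $s$, and let $\phi_t(s,d)$ be that cost given $D_t=d$. Then $V_t(s)=\mathbb E_G\,\phi_t(s,D)$.

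The function $V_t$ is the sum of committed ordering costs and a Lipschitz function, and it tends to infinity with each delivery. Hence the minima in the Bellman equation are attained. We write $\pi_G$ for a measurable policy that picks a minimizer at *every* state, including states of probability zero under $G$.

**The optimistic distribution.** The algorithm first finds a stock level $Y$. Put $\Delta=Y/T$, and let $\bar y_t$ be $\min\{y_t,Y\}$ rounded down to a multiple of $\Delta$. For $x\in[0,Y)$, let $n(x)$ count the observed periods, from phase 2 on, with $\bar y_t>x$. Let $\hat F(x)$ be the fraction of them with $D_t\le x$, which the sales reveal. With
$$H(a,b)^2=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2,$$
define
$$\underline F(x)=\min\{b\in[0,1]: H(\hat F(x),b)^2\le\ell/n(x)\},\qquad G(x)=\max_{x'\le x}\underline F(x'), \tag{3}$$
and $G(Y)=1$. This is a finitely supported distribution on $[0,Y]$.

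We describe the algorithm by its deliveries, each of which is ordered $L$ periods earlier. A *pause* is $r$ periods without deliveries.

> **Algorithm 1.**
>
> 1. *Scale.* For $\kappa=1/T,\,2/T,\,4/T,\dots$, deliver $\kappa$ in each of $3\ell/\beta$ periods, then nothing for $L$ periods. Stop when at most a fraction $2\beta$ of those $3\ell/\beta$ demands reach $\kappa$, or when $\kappa\ge1/\beta$. If the final $\kappa$ is $1/T$, never order again. Otherwise set $Y=32k^4\ell^2\kappa$ and pause.
> 2. *Warm-up.* Repeat $n_0$ times: deliver $Y$ and pause. Then wait $L$ periods.
> 3. *Episodes.* Alternate an episode of $m$ periods with a pause. Compute $G$ by (3) exactly $L$ periods before the episode starts. Choose the deliveries of the episode by $\pi_G$, capped at $Y$.

Since $\kappa<2/\beta$, we always have $Y\le r/2$.

## 4 Regret Analysis

We begin with the effect of one demand on the value function. Given a state $s$ in period $t$ and a demand $D_t=d$, the *run-out system* receives the deliveries committed in $s$ and nothing more. Let $\tau_t(s,d)\le m-t$ be the number of periods in $(t,m]$ that precede its first stockout after $t$.

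**Lemma 4.1 (Sensitivity).** *If $s$ has total stock $y$, then $\phi_t(s,\cdot)$ is constant on $[y,\infty)$, and for $0\le d<d'\le y$,*
$$0\le\phi_t(s,d)-\phi_t(s,d')\le(d'-d)\big(2+\mathbb E_G\,\tau_t(s,d)\big).$$
*Moreover, if $G\le F$ pointwise, then $J_G(j)\le J_F(j)$ for all $j$.*

Next we analyze a single episode, in which $F$ will be the distribution of $\min\{D_t,Y\}$. Let $F$ and $G$ be distributions on $[0,Y]$, and let $n:[0,Y)\to[n_0,T]$ be nonincreasing. Call $(F,G,n)$ *valid* if
$$\mathbb P_F(D\ge\kappa)\le4\beta,\qquad \mathbb P_F(D\ge\kappa/2)\ge\beta, \tag{4}$$
and, for all $x\in[0,Y)$,
$$0\le F(x)-G(x)\le6\sqrt{\frac{F(x)(1-F(x))\,\ell}{n(x)}}+\frac{4\ell}{n(x)}. \tag{5}$$
The next four statements assume a valid triple.

**Lemma 4.2 (Bounded stock).** *For every horizon at most $m$, the optimal policy for $G$ never orders more than $z=2k^2\kappa$. It keeps the stock at most $Y$ with probability at least $1-T^{-18}$, whether the demands are drawn from $G$ or from $F$.*

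Now run $\pi_G$ for $m$ periods on demands drawn from $F$. Define
$$w_t(x)=-\partial_x\phi_t(s_t,x)\in[0,2m],\qquad v_t=\operatorname{Var}_{D\sim F}\phi_t(s_t,D),\qquad e_t=\int_0^Yw_t\,(F-G)\,dx .$$
The derivative exists almost everywhere by Lemma 4.1. We have $c_t+V_{t+1}(s_{t+1})=\phi_t(s_t,D_t)$, and the conditional mean of this quantity is $V_t(s_t)+e_t$. Hence the excess of the true cost over the planned cost is
$$\mathcal E:=\mathbb E\sum_{t=1}^mc_t-J_G(m)=\sum_{t=1}^m\mathbb E\,e_t,\qquad e_t\ge0. \tag{6}$$

Although $w_t$ can be large, two of its averages are small. The reason is that a pause restarts the system cheaply, so a good policy rarely visits states much worse than the best one. Put $B=2r^2$.

**Lemma 4.3 (Averages).** *We have*
$$\sum_t\mathbb E\,v_t\le13mB(\mathcal E+B),\qquad \sum_t\mathbb E\int_0^Yw_tF\,dx\le4m(\mathcal E+B).$$

Without censoring, the variance bound would suffice. With censoring, $w_t$ could concentrate just below $y_t$, where $n$ is smallest, while $y_t$ creeps upward from one episode to the next. To control this, we separate the levels close to $y_t$ from the others.

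Let $\xi_j=\sup\{x:\mathbb P_F(D\ge x)\ge2^{-j}\}$. If $1-F(x)>1/T$, take the integer $j$ with $2^{-j}<1-F(x)\le2^{1-j}$ and put $\xi(x)=\xi_j>x$. Call such an $x$ *regular* if $\xi(x)-x\ge4\Delta$. Its *anchor* $a(x)$ is the smallest number of the form $\xi(x)-(3/4)^iY$, with $i\ge0$ an integer, that is at least $x$. Then $a(x)-x\le(\xi(x)-x)/4$, and
$$x\le a(x)<Y,\qquad 2a(x)+2\Delta-x\le\xi(x),\qquad 1-F(x)\le2\,\mathbb P_F(D\ge\xi(x)). \tag{7}$$
Each of $i$ and $j$ takes at most $\ell$ values. So there are at most $\ell^2$ anchors, and they depend only on $F$ and $Y$.

Let $N(x)=\sum_t\mathbb P(\bar y_t>x)$ be the expected number of new observations at level $x$. The next lemma takes the place of convexity.

**Lemma 4.4 (Levels close to the stock).** *For almost every regular $x$, the quantity*
$$W(x)=\sum_t\mathbb E\big[w_t(x)\,\mathbf 1\{x<\bar y_t\le a(x)\}\big]$$
*satisfies $(1-F(x))\,W(x)\le6N(x)$.*

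The factor $F(1-F)$ in (5) can now be split by Cauchy–Schwarz, with Lemma 4.3 controlling $WF$ and Lemma 4.4 controlling $W(1-F)$. For the other regular levels, an anchor lies between $x$ and the stock, and the error is charged to that anchor. Let $\nu$ be the uniform probability measure on $[0,Y)$ plus a unit mass at each anchor.

**Proposition 4.5 (One episode).** *With $\mathcal I=\int(N/n)\,d\nu$, we have $\mathcal E\le3B+C\ell^3mB\,\mathcal I$.*

The terms $\mathcal I$ sum to $O(\ell^3)$ over all episodes, which gives the main result.

**Theorem 4.6.** *For every $S$, $L$, $\omega$, all costs as in Section 2, and every demand distribution with mean at most one, Algorithm 1 satisfies*
$$R_T\le C\,h^{-14}(\ln T)^{10}\big(\sqrt T+L\big).$$

All proofs for this section are in Appendix B.

**Remark 4.7.** The guarantee is statistical. The algorithm solves about $\sqrt T$ planning problems with known demand, and dynamic programming for each takes time exponential in $S+L$. We have not optimized the exponents of $h$ and $\ln T$.

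## 5 Lower Bounds

In this section $h=p=1/2$, $\theta=0$ and $f=0$, so $c_t=y_t/2-\min\{y_t,D_t\}$. The parameters $S$, $\omega$ and $L$ are arbitrary, and $T\ge2L+1$. Algorithms may be randomized. Both bounds use standard two-instance arguments.

**Theorem 5.1.** *Every algorithm has $R_T\ge(L+1)/4$ for demand identically $0$ or for demand identically $1$.*

*Proof.* The deliveries $q_{L+1},\dots,q_{2L+1}$ are chosen before any sale can occur. Their sum $Q$ therefore has the same law in both instances. With zero demand, the regret is at least $\mathbb EQ/2$. With unit demand, the optimal cost is $-1/2$ in every period after $L$. The algorithm's cost in a period is at least minus half its sales, so its regret is at least $(L+1-\mathbb EQ)/2$. The two bounds sum to $(L+1)/2$. ∎

**Theorem 5.2.** *Let $g=\min\{S,\lceil4\log_2T\rceil\}$. For every algorithm, even one that sees the demands, there is a Bernoulli demand distribution with*
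$$R_T\ge\frac{\sqrt T}{70\,g^{3/2}}-\frac1T .$$

The proof, in Appendix C, uses two nearly identical distributions. A small constant order is profitable under one, and any stock is unprofitable under the other. Together with Theorem 4.6, these bounds determine the minimax rate.

**Corollary 5.3.** *For these costs, the minimax regret over demand distributions with mean at most one is $\sqrt T+L$ up to powers of $\ln T$, uniformly in $S$, $\omega$ and $L\le(T-1)/2$.*

## 6 Future Work

The logarithmic factors and the dependence on the cost ratios are not settled. It is also open whether the rate can be attained in time polynomial in $S$ and $L$ for every demand distribution. Finally, our analysis assumes that $\omega$ is known and that lead times are deterministic.

## A Auxiliary Results

Let $\mathcal F_t=\sigma(D_1,\dots,D_t)$, trivial for $t\le0$. Say that system II *dominates* system I if it faces the same demands, starts with at least as much stock of each age, and receives at least as much in each delivery.

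**Lemma A.1.** *If II dominates I, then in every period it holds at least as much stock of each age, sells at least as much, and discards at least as much. Its excess stock equals its initial and delivered excess so far, minus its excess sales and discards so far. Also, when deliveries are fixed, raising a demand can only lower the later stock of each age.*

*Proof.* Let $x_i$ be the stock of age $i$. Serving a demand $d$ in a fixed order $\preceq$ of the ages leaves $\min\{x_i,(\sum_{j\preceq i}x_j-d)^+\}$ of age $i$. This is nondecreasing in every $x_j$ and nonincreasing in $d$. A period composes two such maps with ageing and delivery, and these also preserve the order. The identity is conservation of stock. ∎

**Lemma A.2.** *If the planning problem starts with arbitrary stock, every policy has expected cost at least $J_G(j)-k\,\mathbb E_GD$ over $j$ periods.*

*Proof.* Compare with the system that starts empty and gets the same deliveries. The excess sales in the first $k$ periods are at most the demand of those periods. By Lemma A.1, the excess unsold stock in each of those periods is at least the total of all later excess sales. Since $hk\ge p$, its holding cost cancels the gain from the later sales. ∎

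**Lemma A.3.** *If $X$ has variance $v$ and takes values in an interval of length $b$, then*
$$\int\sqrt{\mathbb P(X>u)\,\mathbb P(X\le u)}\,du\le2\ell\sqrt v+2b/T .$$

*Proof.* At distance $s$ from $\mathbb EX$, Chebyshev's inequality bounds the integrand by $\min\{1,\sqrt v/s\}$. The integrand vanishes for $s>b$. Split the integral at $s=b/T$. ∎

**Lemma A.4.** *Suppose the demands are i.i.d. from a distribution $F$ on $[0,Y]$, and each $y_t$ is determined before $D_t$. With probability at least $1-2T^3e^{-\ell}$, every $G$ computed by (3) satisfies (5).*

*Proof.* We first bound the statistic of Berk and Jones (1979). Let $\hat U$ be the empirical distribution function of $n$ uniform variables, and let $\mathrm{kl}$ be binary relative entropy. For $1\le i\le n$, let $u_i<i/n$ solve $n\,\mathrm{kl}(i/n,u_i)=\ell$. If $\hat U(u)=i/n$ for some $u<u_i$, then $\hat U(u_i)\ge i/n$, which has probability at most $e^{-\ell}$ by Chernoff's bound. The other side is symmetric. So $n\,\mathrm{kl}(\hat U(u),u)\le\ell$ for all $u$, except with probability $2ne^{-\ell}$. The quantile transform extends this to any distribution.

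Within one grid cell, the set of periods with $\bar y_t>x$ does not depend on $x$. These periods are selected predictably, so their demands form an initial segment of an i.i.d. sequence. Take a union bound over $T$ cells and $T$ sample sizes. Since $H^2\le\mathrm{kl}$, we obtain $H(\hat F(x),F(x))^2\le\ell/n(x)$ throughout.

Hence $\underline F\le G\le F$. The triangle inequality gives $H(\underline F,F)\le\eta:=2\sqrt{\ell/n}$. The two coordinates of $H$ yield $F-\underline F\le2\eta\sqrt F$ and $F-\underline F\le2\eta\sqrt{1-F}+\eta^2$. Finally, $\min\{F,1-F\}\le2F(1-F)$. ∎

**Lemma A.5.** *Let $(F,G,n)$ be valid, and let $E$ be an increasing event of at most $m$ independent demands. Then $\mathbb P_F(E)\ge\mathbb P_G(E)-h/4$.*

*Proof.* Let $\psi$ be nonincreasing with values in $[0,1]$ and variance $v$ under $F$. Each set $\{\psi>u\}$ has the form $[0,x]$ or $[0,x)$. Apply (5), or its left limit, with $n\ge n_0$, and integrate over $u$. Lemma A.3 and $n_0\le T$ give
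$$0\le\mathbb E_F\psi-\mathbb E_G\psi\le12\ell^{3/2}\sqrt{v/n_0}+16\ell/n_0 .$$

Let $Z_i$ be the probability of $E^c$ when $D_1,\dots,D_i$ are given and the other demands are drawn from $G$. It is nonincreasing in $D_i$. Under $F$ it is therefore a $[0,1]$-valued submartingale, and its conditional variances have expected sum at most $1$. Summing the display over $i$ and using Cauchy–Schwarz,
$$\mathbb P_F(E^c)-\mathbb P_G(E^c)\le12\ell^{3/2}\sqrt{m/n_0}+16\ell m/n_0\le\frac1{4k}\le\frac h4 .\qquad∎$$

## B Proof of the Regret Bound

### B.1 Sensitivity

*Proof of Lemma 4.1.* Any demand of at least $y$ empties the shelf and gives the same cost, which proves the first claim. Put $\varepsilon=d'-d$. Let system I receive demand $d'$ in period $t$, and let system II receive $d$. Then II sells $\varepsilon$ less. It is left with at least as much of each age, and with $\varepsilon$ more in total.

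*Lower bound.* Let I copy the optimal deliveries of II. By Lemma A.1, it pays no more for holding or discards. Its later sales are lower by at most $\varepsilon$, which its extra sales in period $t$ offset.

*Upper bound.* Let II copy the optimal deliveries of I, but cancel the first $\varepsilon$ units that are not already committed in $s$. Its ordering cost is no larger. It is dominated by its own version without cancellations, so it discards at most $\varepsilon$ more than I. It dominates the version of I with cancellations, so after period $t$ it sells at most $\varepsilon$ less than I. Together with the cost $(h+p)\varepsilon$ in period $t$, these differences amount to at most $(h+2p+\theta)\varepsilon\le2\varepsilon$.

It remains to compare holding costs after period $t$. Let $\varepsilon_u$ be the amount still to be cancelled after delivery $u$. We claim that, after this delivery,
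$$C_i^{\mathrm{II}}\le C_i^{\mathrm I}+\varepsilon_u\quad\text{for all }i.$$
The map (1) is monotone, and adding a nonnegative constant to all its arguments raises its values by at most that constant. In the next period, $C_i$ equals $q_{u+1}+C'_{i-1}$, with $C_0'=0$. The claim follows by induction.

So the unsold stock of II exceeds that of I by at most $\varepsilon_u$. If $\varepsilon_u>0$, then II has coincided with the run-out system through period $u$. If that system has had a stockout in $(t,u]$, then II was emptied and has been dominated by I since. Hence II holds more unsold stock than I in at most $\tau_t(s,d)$ periods after $t$, at an extra cost of at most $\varepsilon$ in each.

*Comparison of $J_G$ and $J_F$.* Use backward induction. If $V^F_{t+1}\ge V^G_{t+1}$, then
$$V_t^F=\mathbb E_F\phi^F_t\ge\mathbb E_F\phi_t^G\ge\mathbb E_G\phi_t^G=V_t^G,$$
because $\phi_t^G$ is nonincreasing in the demand. ∎

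### B.2 Bounded stock

**Lemma B.1.** *Let $G$ have finite mean and $\mathbb P_G(D>\kappa)\le8\beta$, and consider its optimal policy for any horizon. Fix arbitrary values of $D_1,\dots,D_{t-L-1}$ for which $q_t>0$. Then $q_t\le(k+1)\kappa$. If the remaining demands are drawn from $G$, then $\mathbb P(y_t\le z)\ge h/2$.*

*Proof.* Reduce $q_t$ by $\delta=\min\{q_t,\kappa\}$, and keep all other deliveries unchanged as functions of the demands. Let $\lambda_i\ge0$ be the resulting drop in sales in period $t+i-1$, with $\lambda_i=0$ beyond the horizon. By Lemma A.1, $\sum_i\lambda_i\le\delta$. The unsold stock drops by $\delta-\lambda_1$ in period $t$, and by at least $\sum_{j>i}\lambda_j$ in period $t+i-1$ for $i\ge2$. Ordering and discard costs do not rise. The total cost therefore changes by at most
$$-h\delta+\sum_{i\ge1}\big(p+h-h(i-1)\big)\lambda_i\le-h\delta+\delta\,\mathbf 1_E,$$
where $E$ is the event that $\lambda_i>0$ for some $i\le k$.

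Optimality gives $\mathbb P(E)\ge h$. Since $8\beta k\le h/2$, with probability at least $h/2$ the event $E$ occurs and $D_t,\dots,D_{t+k-1}$ are all at most $\kappa$. Consider such an outcome.

Suppose $q_t-\delta>k\kappa$. Then sales cannot exhaust the reduced batch during these $k$ periods. The two systems make identical sales from every batch, and they coincide once this batch expires. This contradicts $E$, so $q_t\le(k+1)\kappa$. The same bound applies to every delivery.

On $E$, the reduced system has a stockout within $k$ periods. By then its stock $y_t-\delta$ has gone, through sales of at most $k\kappa$ and the expiry of at most $k-1$ batches. Thus
$$y_t\le\kappa+k\kappa+(k^2-1)\kappa\le z.\qquad∎$$

**Lemma B.2.** *Consider a policy for the planning problem with horizon at most $m$ and i.i.d. demands. Suppose that $\mathbb P(y_t\le z\mid\mathcal F_{t-L-1})\ge h/4$ whenever $q_t>0$. Then $\mathbb P(\max_ty_t>Y)\le T^{-18}$.*

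*Proof.* Put $\gamma=1-h/4$ and $K=4k\ell$, so that $\gamma^K\le e^{-\ell}$ and $Y=K^2z$. Let $y_t^u$ be the stock in period $t$ if the shelf is emptied just before delivery $u$ and all deliveries are kept. Set $y_t^{t+1}=0$.

*Step 1: windows of $L+1$ periods.* Fix $u\le t\le u+L$ and condition on $\mathcal F_{u-1}$, which fixes $q_u,\dots,q_t$. We claim that
$$\mathbb P(y_j^u>z\mid\mathcal F_{u-1})\le\gamma\qquad\text{for }u\le j\le t.$$
This probability is a function of $q_u,\dots,q_j$. It is therefore $\mathcal F_{j-L-1}$-measurable and equals $\mathbb P(y^u_j>z\mid\mathcal F_{j-L-1})$. If $q_j>0$, the claim follows from $y_j^u\le y_j$. If $q_j=0$, it follows by induction from $y_j^u\le y_{j-1}^u$.

For $x\ge0$, on the event $y_t^u>x$, let $J$ be the largest $j$ with $y_t^j>x$. Lemma A.1 gives
$$y_t^u\le y_t^{J+1}+y_J^u\le x+y_J^u.$$
The event $\{J=j\}$ depends on $D_j,\dots,D_{t-1}$, while $y_j^u$ depends on $D_u,\dots,D_{j-1}$. By independence, $\mathbb P(y_t^u>x+z)\le\gamma\,\mathbb P(y_t^u>x)$. Hence $\mathbb P(y_t^u>Kz)\le e^{-\ell}$.

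*Step 2: successive windows.* Fix $u$. Let $t_1$ be the first period from $u$ on with a positive delivery, and let $t_{i+1}$ be the first such period from $t_i+L+1$ on. The event $\{t_{i+1}=t\}$ is determined by $\mathcal F_{t-L-1}$, and on it so are $y_{t_1},\dots,y_{t_i}$. Thus the probability that $t_1,\dots,t_K$ all exist and have stock above $z$ is at most $\gamma^K$.

*Conclusion.* Exclude the events of both steps for all $u$ and $t$. Their total probability is at most $2m^2e^{-\ell}\le T^{-18}$. Suppose $y_t>z$, and let $[u,t]$ be the longest interval ending at $t$ on which the stock exceeds $z$. At most $z$ is carried into period $u$. By Step 2, the deliveries in $[u,t]$ lie in at most $K-1$ windows. By Step 1 and Lemma A.1, each window adds at most $Kz$. So $y_t\le z+(K-1)Kz\le Y$. ∎

*Proof of Lemma 4.2.* By (2), $m\ge k^2$. Then (4) and (5) give
$$\mathbb P_G(D>\kappa)\le4\beta+3\sqrt{\ell/n_0}+4\ell/n_0\le8\beta,$$
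so Lemma B.1 applies. Given $\mathcal F_{t-L-1}$, the event $\{y_t\le z\}$ is increasing in the remaining demands. When $q_t>0$, Lemma A.5 shows that its probability under $F$ is at least $h/4$. Lemma B.2 now applies under both distributions. ∎

By (2), these policies always have $y_t\le mz\le T$. Their costs and values are therefore $O(T^2)$ on every demand sequence. We use this to bound the contribution of exceptional events.

### B.3 Averages

*Proof of Lemma 4.3.* Write $J=J_G$.

*A pause clears the shelf.* Under $F$ or $G$, the number of demands of size at least $\kappa/2$ in a pause has mean at least $r\beta=4Y/\kappa$. Chernoff's bound gives
$$\mathbb P(\text{the total demand in a pause is below }Y)\le e^{-r\beta/8}\le e^{-\ell}. \tag{8}$$

*Restarts are cheap.* We claim that
$$J(i+j)\le J(i)+J(j)+B\qquad\text{whenever }i+j\le m. \tag{9}$$
Use the optimal deliveries for horizon $i$, then pause, then use those for horizon $j$ as if the shelf were empty. By Lemma 4.2, Lemma A.1 and (8), the stock left from the first part adds at most $rY+1$ in expected cost. Dropping the last $r$ periods adds at most $r\,\mathbb E_GD\le rY$. This proves (9).

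Put $g_t=J(m-t+1)-J(m-t)$. Dropping a last period shows that $g_t\ge-Y$, and (9) with $J(1)\le0$ shows that $g_t\le B$.

*A potential.* Let
$$\Phi_t=V_t(s_t)-J(m-t+1)+kY.$$
It is nonnegative by Lemma A.2, and $\Phi_1=\Phi_{m+1}=kY$. Telescoping as in (6) gives
$$\mathbb E\sum_{u<t}c_u+\mathbb EV_t(s_t)\le J(m)+\mathcal E.$$
The first term is at least $J_F(t-1)\ge J(t-1)$. With (9), this yields
$$\mathbb E\,\Phi_t\le\mathcal E+2B. \tag{10}$$

*The variance.* Put $b_t=c_t-g_t$. Given the past, $\Phi_{t+1}+b_t$ has mean $\Phi_t+e_t\ge\Phi_t\ge0$ and variance $v_t$. Therefore $\mathbb Ev_t\le\mathbb E(\Phi_{t+1}+b_t)^2-\mathbb E\Phi_t^2$, and
$$\sum_t\mathbb Ev_t\le\sum_t\mathbb E\big[2\Phi_{t+1}b_t+b_t^2\big].$$
When the stock stays at most $Y$, we have $|b_t|\le2B$. The complementary event contributes at most $1$ by Lemma 4.2. By (10), the sum is at most
$$m\big(4B(\mathcal E+2B)+4B^2\big)+1\le13mB(\mathcal E+B).$$

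*The first moment.* We have
$$\int_0^Yw_tF\,dx\le\int_0^\infty w_tF\,dx=\mathbb E_F\phi_t(s_t,D)-\phi_t(s_t,y_t).$$
The first term on the right is $V_t(s_t)+e_t$. A demand of $y_t$ empties the shelf, so $\phi_t(s_t,y_t)\ge-y_t+J(m-t)$. The integral is thus at most $\Phi_t+e_t+g_t+y_t$. Sum the expectations, using (6), (10) and $\mathbb Ey_t\le B$. ∎

### B.4 Levels close to the stock*Proof of Lemma 4.4.* Fix a regular $x$, and write $a=a(x)$, $\xi=\xi(x)$ and $\rho=\mathbb P_F(D\ge\xi)$. Call period $u$ *low* if $\bar y_u\le a$, and *high* otherwise. A low period has $y_u<a+\Delta$. A *flush* is a low period with $D_u\ge\xi$. Let $A_t=\{x<\bar y_t\le a\}$.

Let $\tau_t$ be $\tau_t(s_t,x)$ evaluated on the actual demands $D_{t+1},\dots,D_m$. It is nonincreasing in those demands, and $G\le F$. Lemma 4.1 therefore gives
$$w_t(x)\le2+\mathbb E[\tau_t\mid\mathcal F_{t-1}]. \tag{11}$$

The run-out system starts with at most $y_t-x$ and receives no more than the actual system. By Lemma A.1, its stock in any period $u>t$ is at most $y_u+y_t-x$. If $A_t$ holds and $u$ is a flush, then by (7),
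$$y_u+y_t-x\le2a+2\Delta-x\le\xi\le D_u .$$
So on $A_t$, the variable $\tau_t$ is at most the length of the stretch of periods after $t$ and before the next flush, cut off at the horizon.

The demand $D_t$ is independent of the pair $(s_t,\tau_t)$. Hence
$$\rho\sum_t\mathbb E[\tau_t\mathbf 1_{A_t}]=\mathbb E\sum_t\tau_t\,\mathbf 1_{A_t}\mathbf 1\{D_t\ge\xi\}.$$
Every period that contributes to the right side is itself a flush, so the corresponding stretches are disjoint. Together they contain each high period at most once. Each low period is a flush with conditional probability $\rho$, so a stretch contains at most $1/\rho$ low periods in conditional expectation. The right side is therefore at most
$$\sum_u\mathbb P(\bar y_u>a)+\sum_t\mathbb P(A_t)\,\rho\cdot\frac1\rho=N(x).$$
With (11) this gives $\rho W(x)\le3N(x)$. By (7), $1-F(x)\le2\rho$. ∎

### B.5 Regret of one episode

*Proof of Proposition 4.5.* We split the integrals in (6) into four parts. Recall that $w_t\le2m$, and that $w_t$ vanishes above $y_t$.

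(i) Consider the levels in $[\bar y_t,\min\{y_t,Y\})$, and those with $1-F(x)>1/T$ that are not regular. Their total length is at most $5\ell\Delta$. Over the episode they contribute at most $10m^2\ell\Delta\le B$. All remaining levels lie below $\bar y_t$.

(ii) If $1-F(x)\le1/T$, then (5) and $n\le T$ give $F-G\le10\ell/n$. These levels, together with the second term of (5) at regular levels, contribute at most $20m\ell Y\mathcal I$.

What remains is $6\sqrt\ell$ times the integral of $w_t\sqrt{F(1-F)/n}$ over regular $x<\bar y_t$.

(iii) Suppose $a(x)<\bar y_t$. Since $n$ is nonincreasing,
$$\frac1{n(x)}\le\iota_t:=\sum_{\text{anchors }a}\frac{\mathbf 1\{\bar y_t>a\}}{n(a)},\qquad\text{and}\qquad\sum_t\mathbb E\,\iota_t\le\mathcal I .$$
Substitute $u=\phi_t(s_t,x)$ and apply Lemma A.3 with $b=2mY$. By (2),
$$\int_0^Yw_t\sqrt{F(1-F)}\,dx\le2\ell\sqrt{v_t}+4mY/T\le2\ell\sqrt{v_t}+1 .$$
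By Cauchy–Schwarz and Lemma 4.3, these levels contribute at most
$$6\sqrt\ell\sum_t\mathbb E\big[(2\ell\sqrt{v_t}+1)\sqrt{\iota_t}\big]\le C\ell^{3/2}\sqrt{mB(\mathcal E+B)\mathcal I}.$$

(iv) Suppose $x<\bar y_t\le a(x)$. Integrating over regular levels and using Lemmas 4.3 and 4.4, the contribution is at most
$$6\sqrt\ell\int W\sqrt{\frac{F(1-F)}n}\,dx\le6\sqrt\ell\,\sqrt{\int WF\,dx}\,\sqrt{\int\frac{W(1-F)}n\,dx}\le6\sqrt{24\,\ell m(\mathcal E+B)Y\mathcal I}.$$

Since $Y\le B$, the four parts give
$$\mathcal E\le B+C\ell mB\mathcal I+C\sqrt{(\mathcal E+B)\,\ell^3mB\mathcal I}.$$
Bound the last term by $(\mathcal E+B)/2+C\ell^3mB\mathcal I$ and rearrange. ∎

### B.6 Regret of Algorithm 1

*Proof of Theorem 4.6.* Every delivery is at most $r$, so the total cost is at most $T^3$ in absolute value. Events of probability $O(T^{-10})$ therefore contribute $O(1)$.

*The scale.* Phase 1 has at most $\ell$ stages. In each test period the stock is at least $\kappa$, so the sales reveal whether $D_t\ge\kappa$. By Chernoff's bounds, except with probability $\ell e^{-\ell}$, the search stops at any tested level with $\mathbb P(D\ge\kappa)\le\beta$ and passes any with $\mathbb P(D\ge\kappa)\ge4\beta$. The forced stop agrees with this, since Markov's inequality gives $\mathbb P(D\ge1/\beta)\le\beta$. Condition on such an outcome, which fixes the rest of the schedule.

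If $\kappa=1/T$, apply Lemma B.1 to $F^\star$ with horizon $T$. It gives $\mathrm{OPT}\ge J_{F^\star}(T)\ge-(k+1)$. The algorithm pays $O(\ell/\beta)$, which proves the theorem in this case.

Otherwise (4) holds for the distribution $F$ of $\min\{D_t,Y\}$. The total delivered in phase 1 is at most $6\ell\kappa/\beta\le Y$.

*An auxiliary run.* From the first pause on, modify the run in three ways:

- replace each demand by $\min\{D_t,Y\}$;
- empty the shelf at no cost after each pause;
- make no deliveries in an episode whose triple $(F,G,n)$ is not valid.

Truncating demands has no effect while the stock is at most $Y$. The warm-up gives $n\ge n_0$, and the cap is inactive in valid episodes. By Lemma A.4, Lemma 4.2 and (8), except with probability $O(T^{-10})$, all episodes are valid, the stock never exceeds $Y$, and every pause empties the shelf by itself. The two runs then coincide, so it suffices to analyze the auxiliary one.

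*The benchmark.* Every policy has expected cost at least $-1$ in each period. By Lemma A.2, applied conditionally on the past, its expected cost over the periods of a complete episode is at least $J_{F^\star}(m)-k$.

Lemmas B.1 and B.2 show that $\pi_{F^\star}$ keeps the stock at most $Y$ with probability at least $1-T^{-18}$. Running it on truncated demands therefore gives $J_F(m)\le J_{F^\star}(m)+1$. Also $J_G(m)\le J_F(m)$ by Lemma 4.1. So a valid episode contributes at most $\mathcal E+k+1$ to the regret.

*Summing over episodes.* Given its triple, an episode starts empty and has fresh i.i.d. demands. Proposition 4.5 thus applies to each valid episode, with the same measure $\nu$.

Fix $x\in[0,Y)$. Suppose the $i$-th period with $\bar y_t>x$, counted from phase 2, belongs to an episode that uses the count $n(x)$. That count misses at most $L+m\le n_0\le n(x)$ of these periods, so $i\le2n(x)$. The sum of $\mathbf 1\{\bar y_t>x\}/n(x)$ over all episodes is then at most $2(1+\ln T)$. Integrating against $\nu$ gives
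$$\mathbb E\sum_{\text{episodes}}\mathcal I\le2(1+\ln T)(1+\ell^2)\le C\ell^3 .$$
There are at most $m$ complete episodes. Together they contribute at most $CmB\ell^6\le Ck^{12}\ell^{10}\sqrt T$.

*The other periods.* The first two phases, the pauses and a final incomplete episode occupy at most $Crn_0$ periods. Each contributes at most $2+2Y\le2r$, for a total of
$$Cr^2n_0\le Ck^{12}\ell^4\big(L+k^2\ell^3\sqrt T\big).$$
Adding the two bounds and using $k\le2/h$ completes the proof. ∎

## C Proof for the Lower Bound

*Proof of Theorem 5.2.* Put $q=1/g$ and $\varepsilon=\frac1{10}\sqrt{q/T}$. In instance $\pm$, the demands are Bernoulli with mean $\frac12\pm\varepsilon$. Then
$$\mathbb E_\pm[c_t\mid y_t]=\mp\varepsilon\min\{y_t,1\}+\tfrac12(y_t-1)^+ .$$
Let $Z=\sum_t\min\{y_t,1\}\in[0,T]$ for the given algorithm. Comparing with the policy that never orders gives
$$R_T^-\ge\varepsilon\,\mathbb E_-Z.$$

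In instance $+$, compare with the policy that delivers $q$ in every period after $L$. Its stock in those periods is at least $q$. If $g=S$, its stock never exceeds $1$. Otherwise the same holds unless there are $g$ consecutive zero demands, which has probability at most $T2^{-g}\le T^{-3}$. Its expected cost is thus at most $-\varepsilon qT/2+1/T$, and
$$R_T^+\ge\varepsilon\big(qT/2-\mathbb E_+Z\big)-1/T .$$

The chi-square divergence of the $+$ demand sequence from the $-$ demand sequence is
$$\chi^2=\Big(1+\frac{4\varepsilon^2}{1/4-\varepsilon^2}\Big)^T-1\le e^{0.17q}-1\le\frac q4 .$$
Including the algorithm's random seed does not change it. By Cauchy–Schwarz and $Z^2\le TZ$,
$$\mathbb E_+Z\le\mathbb E_-Z+\sqrt{\chi^2\,T\,\mathbb E_-Z}\le\tfrac32\,\mathbb E_-Z+\frac{qT}8 .$$
Therefore
$$R_T^++\tfrac32R_T^-\ge\tfrac38\varepsilon qT-\frac1T=\tfrac3{80}\,q^{3/2}\sqrt T-\frac1T.$$
The larger of the two regrets is at least $2/5$ of the left side, which gives the stated bound. ∎
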